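# Polynomial elimination of weakly acyclic recursive templates

Claude

*Autonomous unpublished manuscript*

## Abstract

Templates can be understood as second order definitions under the well-founded semantics. Dasseville et al. showed that non-recursive templates with first order bodies can be compiled away, at a cost exponential in the size of the template library. We remove this exponential and extend the result to recursive templates with second order bodies.

We assume that templates are paradox-free and that their recursive calls are *weakly acyclic*, a syntactic condition. A formula and its library can then be translated, in time polynomial in both, into a template-free FO(ID\*) formula over the same vocabulary. The translation is correct on all finite and infinite structures with at least two elements, and on all structures for non-recursive libraries. For a *plain* existential fragment, on structures with at least two elements, the target can be a first order sentence and one monotone rule, using auxiliary predicates. Weak acyclicity is the exact boundary in terms of call patterns: every other pattern has a template that cannot be eliminated.

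## 1 Introduction

A template names a property of relations, so that a specification can use the property often and spell it out once. Dasseville, van der Hallen, Janssens and Denecker (2015) gave templates a declarative meaning as second order definitions in SO(ID\*), a logic with nested inductive definitions. Their main theorem eliminates a library $L$ of non-recursive templates with FO(ID\*) bodies from an existential formula $\varphi$. It yields an ESO(ID\*) formula over the original vocabulary and an FO(ID\*) formula over a larger one. The proof expands calls as macros, so its size bound is polynomial in $\varphi$ but exponential in the number of templates.

Their semantics also covers templates that no macro expansion can handle. In the following one, $\mathit{indep}(E,B)$ is a template stating that $B$ is an independent set of the graph $E$.

**Example 1.** A vertex is safe if it is a goal, or if it can reach a safe vertex whichever independent set is blocked.

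```
{ safe(E,G,x)    ← G(x) ∨ ∀B: indep(E,B) ⇒ reach(E,G,B,x).
  reach(E,G,B,x) ← ∃y: E(x,y) ∧ ¬B(y) ∧ (safe(E,G,y) ∨ reach(E,G,B,y)). }
```

The recursion passes through a quantifier over relations, so one call may depend on exponentially many others. However, $B$ is discarded before the next $B$ is chosen.

The goal of this paper is to determine which patterns of recursion can be eliminated, and to eliminate them at polynomial cost. Weak acyclicity is the condition that generalises the observation about $B$.

In the first part, we translate nested definitions into classical abbreviations and remove these without duplicating them. In the second part, we express weakly acyclic, paradox-free recursion by such abbreviations. The recursion may pass through negation, second order quantifiers and nested definitions. This gives our main result, Theorem 6.7. On structures with at least two elements, it provides two translations, both polynomial in $|\varphi|+|L|$:

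- a translation into FO(ID\*) over the original vocabulary;
- for plain existential formulas and plain libraries with FO(ID\*) bodies, a translation into a first order sentence and one monotone rule.

For non-recursive libraries, the first translation is correct on all structures, so it contains both conclusions of the earlier theorem. Finally, Theorem 6.8 shows that every call pattern that is not weakly acyclic has a template that cannot be eliminated.

We also correct a complexity claim. With the semantics given to nested definitions by Dasseville et al., FO(ID\*) expresses all of second order logic (Proposition 4.2). Its data complexity is therefore not polynomial unless P = NP. This is why the second translation needs plainness.

## 2 Related Work

The template systems for answer set programming of Ianni et al. (2004) and Alviano et al. (2023) expand each application and exclude recursive applications. Troumpoukis and Charalambidis (2018) turn a restricted class of higher order logic programs into first order ones by specialising predicates to their predicate arguments. Such copying does not apply to Example 1, where $B$ ranges over all sets. At the other extreme, Charalambidis et al. (2025) show that unrestricted second order Datalog with negation captures EXPTIME under the well-founded semantics.

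Iterated *explicit* first order definitions can be eliminated at polynomial cost. The technique is due to Ferrante and Rackoff (1979) and to Solovay, and was developed by Avigad (2003) and by Buss and Johnson (2010). Lemma 5.1 is a direct adaptation of it to relation parameters. These results do not treat inductive definitions.

We borrow weak acyclicity from data exchange (Fagin et al. 2005). Similar flow conditions govern the monomorphization of polymorphic programs (Lutze et al. 2025). In those settings, acyclicity bounds the number of objects generated. In ours, a query may still depend on every relation over the domain.

Three further ideas come from earlier work. Ferrarotti et al. (2016) code polynomially bounded sets of relations in second order logic. Bogaerts et al. (2015) show that an exact well-founded fixpoint is the unique grounded fixpoint. Denecker et al. (2004) study ultimate approximations and their increased complexity. The main new step here is Proposition 6.5, which tests groundedness, a third order condition, using only second order quantifiers.

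## 3 Preliminaries

**Symbols.** $\Sigma$ is a first order vocabulary. It may contain interpreted symbols, which no rule set defines. Domains $D$ are non-empty and may be infinite. Template symbols take relations and individuals as arguments. We represent function parameters and function variables by their graphs, adding the functionality condition to the quantifiers and rules that use them. Functions never have partial values, so this is harmless.

**Formulas.** SO(ID\*) formulas are built from first order atoms, equalities and template atoms $P(\bar X,\bar t)$. The constructs are $\neg$, $\wedge$, $\exists x$, $\exists X$, rule sets $\Delta$ defining first order predicates, and $\text{let }\Delta\text{ in }\psi$. Rule bodies are again formulas. The usual other connectives and quantifiers are derived.

In FO(ID\*), the construct $\exists X$ is absent. In ESO(ID\*), it occurs only outside rule sets and under an even number of negations. Both fragments may contain template atoms. We assume that bound symbols are renamed apart, and that a rule set has one rule per defined symbol, with distinct variables in its head.

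**Truth values.** The truth order is $\mathbf f<\mathbf u<\mathbf t$. In the precision order $\le_p$, the value $\mathbf u$ lies below the other two. An interpretation without $\mathbf u$ is *exact*. Connectives follow Kleene's tables, and $\exists$ takes the maximum over exact values.

We call rule sets and template atoms *blocks*. In an exact interpretation, a rule set is true if its defined symbols have the values of its well-founded interpretation, in the context given by the other symbols. In a partial interpretation, a block is true (false) if it is true (false) in every exact refinement, and unknown otherwise. For rule sets this is the ultimate approximation prescribed by Dasseville et al. They leave template atoms with partial arguments unspecified, and we apply the same rule to them. Evaluation is $\le_p$-monotone.

A rule set is *paradox-free* if its well-founded interpretation is exact in every exact context. The formula $\text{let }\Delta\text{ in }\psi$ means $\exists\bar S(\Delta\wedge\psi)$, where $\bar S$ are the symbols defined by $\Delta$. Here $\Delta$ must be paradox-free.

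**Well-founded inductions.** Fix a rule set and an exact context. A set $U$ of unknown defined atoms is *unfounded* in $J$ if all their bodies are false in $J[U:\mathbf f]$. A well-founded induction starts with all defined atoms unknown and takes limits at limit ordinals. Each step either makes true some unknown atoms whose bodies are true, or makes an unfounded set false.

We use the following result of Denecker and Vennekens (2007): every such induction extends to one that admits no further proper step, and each of those ends in the well-founded interpretation. For a positive rule set, whose defined symbols occur in bodies only positively and outside nested rule sets and template arguments, this is the least fixpoint.

**Libraries.** A *template* is a rule set defining template symbols. Its other free symbols are template symbols or interpreted symbols. A *library* $L$ is a finite list of paradox-free templates. Each template symbol is defined in exactly one of them, and each template uses only its own and earlier template symbols. Thus $L$ determines a unique expansion of each $\Sigma$-structure, and we evaluate formulas in that expansion.

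A formula over an extension of $\Sigma$ is *$\Sigma$-equivalent* to $\varphi$ if the $\Sigma$-structures that can be expanded to satisfy it are exactly those that satisfy $\varphi$.

## 4 Well-founded semantics and second order logic

We first describe well-founded interpretations by certificates. Let $J$ be a partial interpretation of the defined atoms, and let $h$ assign an ordinal *height* to each atom. Let $J_{<a}$ and $J_{\le a}$ keep the values of the atoms of height $<h(a)$ and $\le h(a)$ respectively, and make the rest unknown. Let $J^a$ be $J$ with all unknown atoms of height $\ge h(a)$ made false. Consider these conditions on every atom $a$:

- **(C1)** If $a$ is true in $J$, its body is true in $J_{<a}$.
- **(C2)** If $a$ is false in $J$, its body is false in $J_{\le a}$.
- **(C3)** If $a$ is unknown in $J$, its body is not true in $J$ and not false in $J^a$.

**Lemma 4.1.** *Let $W$ be the well-founded interpretation. If some $h$ satisfies (C1) and (C2), then $J\le_p W$. Moreover, $J=W$ iff some $h$ satisfies (C1)–(C3).*

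*Proof.* Go through the heights in increasing order. At each height, first make its true atoms true and then its false atoms false. By (C1) and (C2), this is a well-founded induction ending in $J$.

Suppose (C3) holds as well. Then no unknown atom has a true body. If $U\neq\emptyset$ were unfounded and $a\in U$ had least height, then $J[U:\mathbf f]\le_p J^a$, contradicting (C3). Hence $J=W$.

Conversely, let $J=W$. Give each decided atom the index of the step that decides it in an induction ending in $W$. Then remove the unknown atoms one by one, transfinitely. The remaining set $U$, if non-empty, is not unfounded, so some $a\in U$ has a body that is not false in $W[U:\mathbf f]$. Remove $a$, and let its height be the index of this removal. ∎

Only the relation $a\prec b$ given by $h(a)<h(b)$ matters. These relations are the *prewellorders*: the well-founded relations satisfying $a\prec b\Rightarrow(a\prec c\vee c\prec b)$.

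In the other direction, nested definitions simulate second order quantifiers.

**Proposition 4.2.** *Every classical second order formula can be translated in polynomial time into an equivalent FO(ID\*) formula over the same vocabulary.*

*Proof.* It suffices to treat $\forall X\,\psi$, where $\psi$ has already been translated. With $q$ a new propositional symbol, take

$$\text{let }\{X(\bar x)\leftarrow\top\}\text{ in let }\{q\leftarrow\top\}\text{ in }\big\{X(\bar x)\leftarrow\neg X(\bar x)\vee\{q\leftarrow\psi\}\big\}.$$

This says that the well-founded interpretation of the rule set after the two lets is the full relation. Since $q$ is true, the block $\{q\leftarrow\psi\}$ is true for a partial $X$ iff $\psi$ holds for all exact refinements of $X$.

If $\forall X\,\psi$ holds, the body is always true, so $X$ becomes full. Otherwise, the body is unknown when $X$ is entirely unknown. No non-empty set is unfounded, because making $X(\bar d)$ false makes its body true. So $X$ stays unknown and the formula is false. ∎

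Ultimate approximation also makes macro expansion unsound inside recursive rules. Given the template $P(p)\leftarrow p\vee\neg p$, the rule set $\{p\leftarrow P(p)\}$ makes $p$ true, whereas $\{p\leftarrow p\vee\neg p\}$ leaves it unknown. We therefore do not use substitution.

## 5 Abbreviations

### 5.1 Eliminating abbreviations

An *abbreviation list* is a sequence $A_i(\bar z_i):=\theta_i$. The parameters $\bar z_i$ are relation and individual variables, and $\theta_i$ is a classical second order formula that may use $A_1,\dots,A_{i-1}$.

**Lemma 5.1.** *A formula over an abbreviation list can be translated, in time polynomial in both, into an equivalent second order formula without abbreviations.*

*Proof.* We build abbreviation-free formulas $G_i$ equivalent to $\bigwedge_{j\le i}(p_j\Leftrightarrow A_j(\bar z_j))$, where the $p_j$ are propositional variables. Let $G_0=\top$.

Let $\chi$ use only $A_1,\dots,A_i$, and write it in prenex form as $\bar Q\bar u\,\mu$. Let $A_{j(e)}(\bar t_e)$, for $e=1,\dots,s$, be the abbreviation atoms of $\mu$. Let $\mu'$ result from replacing them by new propositional variables $q_e$. With the variables of $G_i$ renamed apart, $\chi$ is equivalent to

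$$\bar Q\bar u\,\exists\bar q\,\Big(\mu'\wedge\forall\bar z_1p_1\dots\bar z_ip_i\,\big(G_i\Rightarrow\bigwedge_e(\bar z_{j(e)}=\bar t_e\Rightarrow(q_e\Leftrightarrow p_{j(e)}))\big)\Big),$$

where equality of relations is extensional. Indeed, each choice of the $\bar z_j$ has exactly one choice of the $p_j$ satisfying $G_i$. The second conjunct thus forces each $q_e$ to have the value of the atom it replaces.

To obtain $G_{i+1}$, apply this to $\bigwedge_{j\le i}(p_j\Leftrightarrow A_j(\bar z_j))\wedge(p_{i+1}\Leftrightarrow\theta_{i+1})$. Finally apply it to the given formula. Each step uses $G_i$ once and adds polynomially many symbols. ∎

For the second translation we allow atoms $\mathit{wf}(R)$, stating that $R$ is a well-founded relation on $r$-tuples, for one fixed $r$. A formula is *existential* if its negation normal form has no universal relation quantifier, and no negated abbreviation or $\mathit{wf}$ atom. A list is existential if all its formulas are.

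**Lemma 5.2.** *An existential sentence $\theta$ over an existential list can be translated, in time polynomial in both, into the conjunction of a first order sentence and a rule set*

$$\Delta_{acc}=\{\mathit{Acc}(\bar c,\bar y)\leftarrow\forall\bar x\,(U(\bar c,\bar x,\bar y)\Rightarrow \mathit{Acc}(\bar c,\bar x))\}.$$

*The result is $\Sigma$-equivalent to $\theta$ on structures with at least two elements.*

*Proof.* Put all formulas in negation normal form. By quantifying over copies, ensure that all relation arguments are variables. Let $M$ be the total size and $w=M+1$. For each arity $s$ in use, take a new predicate $U_s$ of arity $w+s$, and let $U=U_{2r}$. A tuple $\bar c\in D^w$ codes the relation $U_s(\bar c,\cdot)$.

Replace each relation variable $X$ by a tuple $\bar c_X$ of $w$ individual variables. Replace $X(\bar t)$ by $U_s(\bar c_X,\bar t)$, and $\mathit{wf}(X)$ by $\forall\bar y\,\mathit{Acc}(\bar c_X,\bar y)$. Replace each $A_i$ by a new first order predicate $a_i$. Marking the results with a prime, the output is

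$$\theta'\wedge\bigwedge_i\forall\bar z_i'\,(a_i(\bar z_i')\Rightarrow\theta_i')\wedge\Delta_{acc}.$$

Under $\Delta_{acc}$, the formula $\forall\bar y\,\mathit{Acc}(\bar c,\bar y)$ holds iff $U(\bar c,\cdot,\cdot)$ is well-founded. Consider a model of the output. By induction on the list and on formulas, whenever a primed formula holds, the original holds for the coded relations. This uses that all formulas are existential. So $\theta$ holds.

Conversely, if $\theta$ holds, unfold its truth into a tree of true pairs of a subformula and an assignment. A conjunction has two children and $\forall x$ has $|D|$ children. A disjunction, an existential quantifier and an abbreviation atom each have one. The depth is at most $M$, so there are at most $|D|^w$ nodes, each choosing at most one relation.

Interpret the $U_s$ so that all chosen relations have codes. Make $a_i$ true exactly on the codes of those argument tuples with which $A_i$ occurs in the tree. By induction from the leaves, the primed formula of each node holds under every coding of its assignment. Hence the output holds. ∎

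### 5.2 Translating nested definitions

**Definition 5.3.** A formula or template is *plain* if the following holds for each rule set $\Gamma$ in it, including the template itself. Within the bodies of $\Gamma$, no symbol defined by $\Gamma$ occurs in a nested rule set or as an argument of a template atom.

Plainness permits nesting and recursion through negation. It only prevents a symbol that is still being defined from being handed to another definition. For instance, the template that defines transitive closure by a nested rule set is plain.

**Proposition 5.4.** *Suppose that, for each template symbol $P$ in $\psi$, abbreviations $A_P^{\mathbf t}$ and $A_P^{\mathbf f}$ express its truth and falsity on exact arguments. In time polynomial in $|\psi|$ we can add abbreviations and construct formulas $\psi^{\mathbf t},\psi^{\mathbf f}$ expressing that $\psi$ is true, respectively false.*

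*Suppose also that $\psi$ is a plain ESO(ID\*) formula, the given list is existential and $|D|\ge2$. Then the added abbreviations and $\psi^{\mathbf t}$ can be taken existential. If $\psi$ is in FO(ID\*), so can $\psi^{\mathbf f}$, $\neg\psi^{\mathbf t}$ and $\neg\psi^{\mathbf f}$.*

*Proof.* Call a predicate *active* at a subformula if it is defined by the innermost rule set whose body contains that subformula. When this subformula is evaluated, only active predicates can be partial. We represent an active $Y$ by its sets $Y^{\mathbf t},Y^{\mathbf f}$ of true and false tuples.

For $v\in\{\mathbf t,\mathbf f\}$, put $Y(\bar t)^v=Y^v(\bar t)$. Other first order atoms translate to themselves and their negations. Negation swaps the two translations, and

$$(\psi\wedge\chi)^{\mathbf t}=\psi^{\mathbf t}\wedge\chi^{\mathbf t},\quad(\psi\wedge\chi)^{\mathbf f}=\psi^{\mathbf f}\vee\chi^{\mathbf f},\quad(\exists z\,\psi)^{\mathbf t}=\exists z\,\psi^{\mathbf t},\quad(\exists z\,\psi)^{\mathbf f}=\forall z\,\psi^{\mathbf f}.$$

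A let is read as its defining formula. For a block $\beta$ with active free symbols $\bar Y$, put

$$\beta^v=\forall\bar Y\,\Big(\bigwedge_{Y\in\bar Y}\big(Y^{\mathbf t}\subseteq Y\wedge Y\cap Y^{\mathbf f}=\emptyset\big)\Rightarrow A_\beta^v\Big),$$

where $A^v_\beta$ expresses that $\beta$ has value $v$ in an exact interpretation. If $\bar Y$ is empty, this is just $A^v_\beta$.

For template atoms, $A^v_\beta$ is given. For a rule set $\Delta$, the abbreviations take its free relation symbols and variables as parameters. Both assert that there are a partial interpretation $J$ and a prewellorder satisfying (C1)–(C3). In addition, $A_\Delta^{\mathbf t}$ asserts that $J$ equals the current value of the defined symbols, and $A_\Delta^{\mathbf f}$ that it differs. These are correct by Lemma 4.1.

The interpretations $J_{<a}$, $J_{\le a}$ and $J^a$ are introduced by existential relation quantifiers with first order definitions. Each abbreviation contains a constant number of translations of each body, and mentions inner blocks only by name. The total size is therefore polynomial.

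In the plain case, no block has active symbols. We may thus replace $\neg A_\beta^{\mathbf t}$ by $A_\beta^{\mathbf f}$, and conversely. The rule set of a let is satisfied by exactly one value of $\bar S$. So we translate $(\text{let }\Delta\text{ in }\chi)^v$ as $\exists\bar S(A_\Delta^{\mathbf t}\wedge\chi^v)$, and its negation as $\exists\bar S(A_\Delta^{\mathbf t}\wedge\neg\chi^v)$.

Using two distinct elements as tags, the atoms of a rule set inject into $D^r$ by a first order definable map, for a common polynomial $r$. A relation on atoms is well-founded iff its image is contained in some $R$ with $\mathit{wf}(R)$. This condition occurs only positively. The existential claims now follow by induction. ∎

## 6 Templates

### 6.1 Weak acyclicity

A *recursive call* is an atom, in a body of a template, whose symbol is defined by that template. A relation argument of the call is *inherited* if it is a parameter in the head of the rule and the call is not inside a nested rule set defining that parameter. Otherwise it is *new*. A *position* $(P,i)$ is the $i$-th relation parameter of a defined symbol $P$.

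**Definition 6.1.** The *position graph* of a template has the following edges for each recursive call to $Q$ in the rule for $P$:

- an ordinary edge $(P,i)\to(Q,j)$ if the $j$-th relation argument is the inherited $i$-th parameter;
- a *special* edge $(P,i)\to(Q,j)$, for every $i$, if that argument is new.

The template is *weakly acyclic* if no cycle contains a special edge. A library is weakly acyclic if all its templates are.

This can be checked in polynomial time. Non-recursive templates are weakly acyclic. So is Example 1, where all special edges enter the position of $B$ and no edge leads from there to another position.

The win/lose template in Example 4 of Dasseville et al. is weakly acyclic too, since it passes its relations on unchanged. They argue that its recursion cannot be removed because games are hard, but that template receives the game graph explicitly.

### 6.2 Cones and small sets

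Until the end of Section 6.4, fix a weakly acyclic template of a library $L$, a number $N\ge|L|$, and a structure with $|D|\ge2$. Assume that we have abbreviations for the earlier template symbols.

Let $\mathit{At}$ be the set of domain atoms of the defined symbols, and let $W\subseteq\mathit{At}$ be the well-founded interpretation, which is exact. For $X\subseteq\mathit{At}$, let $O(X)$ be the set of atoms whose bodies are true when the defined symbols are interpreted by $X$.

The *rank* of a position is one plus the largest number of special edges on a path ending in it. The *level* of a symbol, and of its atoms, is the largest rank of its positions, or $0$ if it has none. Levels range from $0$ to some $k\le N$. We write $\mathit{At}_\ell$, $\mathit{At}_{<\ell}$ and so on for the atoms of the indicated levels. An inherited argument moves to a position of at least the same rank. A new argument enters a position whose rank exceeds the level of the caller.

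**Definition 6.2.** The *cone* $C_\ell(a)$ is the set of atoms $b$ such that every relation occurring in $b$ at a position of rank $\rho\le\ell$ occurs in $a$ at a position of rank at most $\rho$.

**Lemma 6.3.**

1. *We have $a\in C_\ell(a)$. If $b\in C_\ell(a)$, then $C_{\ell+1}(b)\subseteq C_\ell(b)\subseteq C_\ell(a)$.*
2. *If $b$ has level at least $\ell$, then whether $b\in O(X)$ depends only on $X\cap C_\ell(b)$.*
3. *The set $C_\ell(a)\cap\mathit{At}_{\le\ell}$ has at most $\sigma=N^{N+1}|D|^N$ elements.*

*Proof.* Item 1 follows from the definition.

For item 2, inherited arguments keep their values throughout the evaluation of the body of $b$, including inside nested rule sets. By induction on the body, its value depends only on atoms that agree with some recursive call on the inherited positions. All positions of rank at most $\ell$ in such a call are inherited, from positions of no greater rank. So these atoms lie in $C_\ell(b)$.

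For item 3, all relation arguments of such an atom are arguments of $a$. There are at most $N$ symbols, $N^N$ tuples of relations and $|D|^N$ tuples of individuals. ∎

Let $m=12N^3$. Call a set of atoms *small* if it has at most $|D|^m$ elements. The sets in item 3 are small.

A *code* for a small set consists of relations $Z_Q$ and $Z_{Q,i}$ for every defined symbol $Q$ and position $(Q,i)$. When $Z_Q(\bar c,\bar d)$ holds, the tuple $\bar c\in D^m$ *names* the atom $Q(Z_{Q,1}(\bar c,\cdot),Z_{Q,2}(\bar c,\cdot),\dots,\bar d)$. Each $\bar c$ must name at most one atom. Every small set has a code. Being a code, membership in a coded set and membership in a cone are first order conditions of polynomial size.

Second order logic can therefore quantify over small sets. It can also quantify over atoms, by a case distinction on their symbol.

Call a set of atoms *definable* if membership is expressed by abbreviations, possibly with atoms and codes as further parameters. We use one abbreviation for each choice of symbols for the atoms involved, of which there will be at most two. If $X$ is definable, so is $O(X)$. To see this, apply Proposition 5.4 to the bodies, interpret recursive calls by membership in $X$, and pass on the parameters of $X$. This adds a number of symbols polynomial in $N$ and in the size of the parameter list.

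### 6.3 Eliminating recursion

The operator $O$ need not be monotone, and the sets it acts on need not be small. We first show that it still has a definable closure.

**Lemma 6.4.** *Given definable sets $B\subseteq I\subseteq\mathit{At}$, polynomially many further symbols define a set $\mathit{Cl}(B,I)$ such that:*

1. *$B\subseteq\mathit{Cl}(B,I)\subseteq I$ and $O(\mathit{Cl}(B,I))\cap I\subseteq\mathit{Cl}(B,I)$;*
2. *if $B\subseteq E$, and $O(X)\cap I\subseteq E$ for all $X$ with $B\subseteq X\subseteq E$, then $\mathit{Cl}(B,I)\subseteq E$.*

*Proof.* We define $\mathit{Cl}_\ell(K)$ for $K\subseteq\mathit{At}_{<\ell}$ by downward induction on $\ell$. Let $\mathit{Cl}_{k+1}(K)=B\cup K$. For $\ell\le k$, start from $S_0=\emptyset$, take unions at limits, and put

$$S_{\beta+1}=S_\beta\cup\big(\mathit{At}_\ell\cap I\cap O(\mathit{Cl}_{\ell+1}(K\cup S_\beta))\big).$$

Let $S_\infty$ be the limit, and put $\mathit{Cl}_\ell(K)=\mathit{Cl}_{\ell+1}(K\cup S_\infty)$. Finally, let $\mathit{Cl}(B,I)=\mathit{Cl}_0(\emptyset)$.

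By downward induction, $\mathit{Cl}_\ell(K)$ contains $B\cup K$. It also contains $O(\mathit{Cl}_\ell(K))\cap I\cap\mathit{At}_{\ge\ell}$. For atoms of level $\ell$, this holds because $S_\infty$ is stationary. For higher levels, it is the induction hypothesis.

If $E$ is as in item 2, then $K\subseteq E$ implies $\mathit{Cl}_\ell(K)\subseteq E$. This follows by the same induction, with an inner induction showing $S_\beta\subseteq E$. Taking $E=I$ gives $\mathit{Cl}(B,I)\subseteq I$. Items 1 and 2 follow.

For definability, call $C$ *$\ell$-closed* if $C_\ell(b)\subseteq C$ for all $b\in C$. Such a set is also $(\ell+1)$-closed. We claim that $\mathit{Cl}_\ell(K)\cap C$ then depends only on $K\cap C$. This is clear for $\ell=k+1$. Assume it for $\ell+1$. By Lemma 6.3(2) and induction on $\beta$, the set $S_\beta\cap C$ is stage $\beta$ of the iteration $S\mapsto S\cup\Gamma(S)$ from $\emptyset$, where

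$$\Gamma(S)=C\cap\mathit{At}_\ell\cap I\cap O\big(\mathit{Cl}_{\ell+1}((K\cap C)\cup S)\big).$$

Write $\Gamma^\infty$ for the limit of this iteration. Then

$$\mathit{Cl}_\ell(K)\cap C=\mathit{Cl}_{\ell+1}((K\cap C)\cup\Gamma^\infty)\cap C,$$

which proves the claim.

We now define $b\in\mathit{Cl}_\ell(K)$ for small $K$ by this equation, taking $C=C_\ell(b)$. This cone is $\ell$-closed. All arguments passed to $\mathit{Cl}_{\ell+1}$ lie in $C\cap\mathit{At}_{\le\ell}$ and are therefore small.

It remains to define $\Gamma^\infty$. It is the unique set $S\subseteq C\cap\mathit{At}_\ell$ with $\Gamma(S)\subseteq S$ that has a code, and a prewellorder on the names in use, such that for each name $c$

$$S_{\preceq c}=S_{\prec c}\cup\Gamma(S_{\prec c}).$$

Here $S_{\prec c}$ and $S_{\preceq c}$ are the sets of atoms with a name below $c$ and not above $c$, respectively. Indeed, induction along the prewellorder shows that the sets $S_{\prec c}$ are the successive stages. So $S$ is a stage, and it is stationary. Conversely, name each atom of $\Gamma^\infty$ once and order the names by the stage at which the atoms enter.

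Each level requires one application of $O$ to a definable set, and a polynomial number of other symbols. It refers to the next level by name only, and the parameter lists do not grow with the number of levels. ∎

**Proposition 6.5.** *The set $W$ is definable by abbreviations computable in time polynomial in $N$. They do not depend on the structure.*

*Proof.* For $\ell=k+1,\dots,0$ we define a predicate $V_\ell(K,a)$, with $K$ small, satisfying the following invariant:

> If $K$ agrees with $W$ on $C_\ell(a)\cap\mathit{At}_{<\ell}$, then $V_\ell(K,a)$ holds iff $a\in W$.

Then $V_0(\emptyset,a)$ defines $W$. Let $V_{k+1}(K,a)$ be $a\in K$.

For $\ell\le k$, write $C=C_\ell(a)$, $C^-=C\cap\mathit{At}_{<\ell}$ and $C^+=C\setminus C^-$. Each small set $J$ determines a definable candidate

$$I_J=(K\cap C^-)\cup\{b\in C^+\mid V_{\ell+1}(J,b)\}.$$

Say that $J$ *passes* if

$$O(I_J)\cap C^+\subseteq I_J\qquad\text{and}\qquad\mathit{Cl}(I_J\cap I_{J'},\,I_J)=I_J\ \text{ for every small }J'.$$

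Let $V_\ell(K,a)$ state that $a\in I_J$ for some passing $J$. Each level uses Lemma 6.4 once and one further application of $O$. It refers to $V_{\ell+1}$ by name, and its parameters are among $K,a,J,J'$ and those added by the lemma. So the construction is polynomial.

To prove the invariant, assume that $K$ agrees with $W$ on $C^-$. Put $W_C=W\cap C$ and $J^*=W_C\cap\mathit{At}_{\le\ell}$, a small set. For $b\in C^+$ we have $C_{\ell+1}(b)\subseteq C$, so the invariant for $\ell+1$ gives $I_{J^*}=W_C$. It suffices to show that $J^*$ passes and that every passing $J$ has $I_J=W_C$.

Fix heights for $W$ as in Lemma 4.1. Conditions (C1) and (C2), $\le_p$-monotonicity and Lemma 6.3(2) give two facts for $b\in C^+$:

- **(T)** If $b\in W$, and $X$ agrees with $W$ on the atoms of $C$ of height $<h(b)$, then $b\in O(X)$.
- **(F)** If $b\notin W$, and $X$ agrees with $W$ on the atoms of $C$ of height $\le h(b)$, then $b\notin O(X)$.

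*The set $J^*$ passes.* By (F), $O(W_C)\cap C^+\subseteq W_C$. Let $X=\mathit{Cl}(W_C\cap I_{J'},W_C)$. Then $W\cap C^-\subseteq X\subseteq W_C$. If $X\ne W_C$, take $b\in W_C\setminus X$ of least height. It lies in $C^+$, so (T) gives $b\in O(X)\cap W_C$. By Lemma 6.4(1), $b\in X$, a contradiction.

*No wrong candidate passes.* Suppose that $J$ passes and $I=I_J\ne W_C$. The two sets differ only within $C^+$. Let $\alpha$ be the least height at which they differ. No atom of height $\alpha$ lies in $W_C\setminus I$, since by (T) it would belong to $O(I)\cap C^+\subseteq I$. Hence the set $U$ of atoms of height $\alpha$ in $I\setminus W_C$ is non-empty.

Every $X$ with $I\cap W_C\subseteq X\subseteq I\setminus U$ agrees with $W$ on the atoms of $C$ of height at most $\alpha$. By (F), $O(X)\cap U=\emptyset$. Lemma 6.4(2), with $E=I\setminus U$, now gives $\mathit{Cl}(I\cap W_C,I)\subseteq I\setminus U$. So $J$ fails the test for $J'=J^*$, a contradiction. ∎

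The proof never evaluates the template on a partial interpretation of its own symbols. This is what allows recursive calls inside nested rule sets, where such an evaluation would quantify over all refinements of a second order predicate.

### 6.4 Plain templates

**Proposition 6.6.** *Suppose the template is plain, its bodies are in FO(ID\*), and the given abbreviations are existential. Then both $W$ and its complement are definable by existential abbreviations computable in time polynomial in $N$.*

*Proof.* Recursive calls now occur outside nested rule sets, and only individual quantifiers and lets bind their arguments. The let-bound relations are determined by the caller and by the individual variables, independently of the symbols being defined.

So each atom $b$ has at most $\delta=N|D|^N$ *successors*, the atoms that its recursive calls denote. The three-valued value of its body depends only on these. If $b$ has level at least $\ell$, its successors lie in $C_\ell(b)$.

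We show that the set of atoms reachable from any atom is small. Let $s_\ell$ be the supremum, over $a$, of the number of atoms reachable from $a$ along paths within $\mathit{At}_{\ge\ell}$. Then $s_{k+1}=0$. Such paths stay in $C_\ell(a)$, so they reach at most $\sigma$ atoms of level $\ell$. Every other atom they reach is reachable within $\mathit{At}_{\ge\ell+1}$ from $a$ or from a successor of one of those atoms. Hence

$$s_\ell\le\sigma+(1+\sigma\delta)\,s_{\ell+1}.$$

Since $\sigma\delta\le|D|^{N^2+4N}$, we obtain $s_0\le(1+\sigma\delta)^{N+1}\le|D|^{m}$. The estimate also holds for infinite cardinals.

Let $A_P^v$ state the following. There is a partial interpretation $J$ that decides only a small set of atoms and gives the queried atom the value $v$. Moreover, there is a prewellorder on the decided atoms that satisfies (C1) and (C2).

This is sound by Lemma 4.1. For completeness, restrict $W$ and its heights to the atoms reachable from the queried one. That set is small and closed under successors, so (C1) and (C2) are preserved.

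To write the statement down, guess a code that names each decided atom once, a truth value for each name, and a prewellorder on the names. Conditions (C1) and (C2) quantify over names, which is first order quantification. The relation arguments of a named atom are introduced existentially, with first order definitions.

Translate the bodies as in Proposition 5.4, treating recursive calls like active atoms. Their truth and falsity in $J_{<a}$ and $J_{\le a}$ are first order conditions on the code, and by plainness they occur in no nested rule set. The result is existential. ∎

### 6.5 The elimination theorem

**Theorem 6.7.** *Let $L$ be a weakly acyclic template library, and let $\varphi$ be an SO(ID\*) formula over $\Sigma$ and the symbols of $L$. The following can be computed in time polynomial in $|\varphi|+|L|$.*

*(a) A classical second order formula and a template-free FO(ID\*) formula, both over $\Sigma$, that are equivalent to $\varphi$ on all structures with at least two elements. If $L$ is non-recursive, they are equivalent to $\varphi$ on all structures.*

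*(b) If $\varphi$ is a plain ESO(ID\*) formula and $L$ consists of plain templates with FO(ID\*) bodies: a formula $\theta\wedge\Delta_{acc}$, with $\theta$ first order, that is $\Sigma$-equivalent to $\varphi$ on all structures with at least two elements. In this case, checking a fixed $\varphi$ and $L$ on finite structures is in NP.*

*Proof.* Go through $L$ in order and construct abbreviations $A_P^{\mathbf t},A_P^{\mathbf f}$ for its symbols. For a non-recursive template, apply Proposition 5.4 to its bodies. In case (a), this needs no assumption on the domain. For a recursive template, use Proposition 6.5 and negation in case (a), and Proposition 6.6 in case (b).

Earlier templates are mentioned only through $A_P^{\mathbf t}$ and $A_P^{\mathbf f}$, whose parameters are those of $P$. The costs for the individual templates therefore add up, and the list has polynomial size. Apply Proposition 5.4 once more to obtain $\varphi^{\mathbf t}$.

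For (a), apply Lemma 5.1 and then Proposition 4.2. For (b), apply Lemma 5.2. On a finite structure, we can guess the auxiliary predicates and check $\theta\wedge\Delta_{acc}$ in polynomial time. ∎

Part (a) implies both conclusions of the theorem of Dasseville et al., with a polynomial dependence on $L$ and without auxiliary symbols. It relies on the full strength of nested definitions. Part (b) has a target without any nesting. Its plainness assumption cannot simply be dropped unless NP = PH. Indeed, by Proposition 4.2 and Stockmeyer (1976), FO(ID\*) already expresses every property of finite structures in the polynomial hierarchy PH.

### 6.6 Weak acyclicity is necessary

The *call pattern* of a template lists its symbols with their numbers of relation parameters, and the set of descriptions of its recursive calls. A description gives the caller, the callee and, for each relation argument, either the parameter it inherits or the mark "new". Arities and individual parameters are not recorded. Weak acyclicity depends only on the pattern.

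**Theorem 6.8.** *Let $\pi$ be a call pattern that is not weakly acyclic.*

*(a) Some positive template with pattern $\pi$ has an atom that is not $\Sigma$-equivalent to any template-free SO(ID\*) formula, already on the domain $\mathbb N$.*

*(b) Some plain positive template with pattern $\pi$ and FO(ID\*) bodies has an atom whose evaluation on finite structures is EXPTIME-hard. It cannot be eliminated on finite structures unless PH = EXPTIME.*

*Proof.* We first construct positive templates $M(X,\bar u)\leftarrow\vartheta$ whose recursive calls all have the form $M(Y,\bar u)$ with $Y$ new. The individual parameters $\bar u$ are distinct tags, used to store several relations in $X$.

For (a), let $X$ store the graphs of $+$ and $\times$ on $\mathbb N$, together with a position in the evaluation game of second order arithmetic. A position consists of the Gödel number of a formula in negation normal form, without free individual variables, and an assignment to the set variables. The following conditions are arithmetical, hence first order in such an $X$:

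- $\mathit{Won}(X)$: the formula is a true literal;
- $\mathit{Ex}(X)$ and $\mathit{Un}(X)$: its main operator is disjunctive or existential, respectively conjunctive or universal;
- $\mathit{Move}(X,Y)$: $Y$ stores the same arithmetic and a next position.

Omitting $\bar u$, define

$$M(X)\leftarrow \mathit{Won}(X)\vee\big(\mathit{Ex}(X)\wedge\exists Y(\mathit{Move}(X,Y)\wedge M(Y))\big)\vee\big(\mathit{Un}(X)\wedge\forall Y(\mathit{Move}(X,Y)\Rightarrow M(Y))\big).$$

By induction on the stored formula, $M(X)$ holds iff that formula is true under the stored assignment. Suppose $M$ had a template-free equivalent. Quantifying its auxiliary symbols and applying Theorem 6.7(a) with the empty library gives a second order equivalent. This would define the truth of second order arithmetic within second order arithmetic, contradicting Tarski's theorem.

For (b), take an alternating machine that works within the cells of its input and accepts an EXPTIME-hard language. It exists by Chandra et al. (1981) and padding. We may assume that each non-halting configuration has two successors. Let $X$ store a linear order of the cells and a configuration. The successors $Y_0,Y_1$ are first order definable from $X$, so they can be bound by lets.

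The body of $M$ states that $X$ is accepting, or existential with $M(Y_0)\vee M(Y_1)$, or universal with $M(Y_0)\wedge M(Y_1)$. This template is plain, and its least fixpoint is acceptance. By Theorem 6.7(a) and Stockmeyer (1976), a template-free equivalent would put the language in PH.

It remains to realise $M$ with the pattern $\pi$. Take a cycle $(P_0,i_0)\to\dots\to(P_s,i_s)=(P_0,i_0)$ whose first edge is special. For each edge, fix a call description that induces it. Give every relation parameter the arity of $X$. Give every symbol the individual parameters $\bar u$, distinct markers $e_0,\dots,e_{s-1}$ and a counter $c$. Calls pass on $\bar u$ and the markers unchanged.

For each $j<s$, the body of $P_j$ receives a disjunct $c=e_j\wedge\vartheta_j$. All calls in $\vartheta_j$ follow the description of the edge from $(P_j,i_j)$ and set the counter to $e_{(j+1)\bmod s}$.

- The formula $\vartheta_0$ is $\vartheta$ with $X_{i_0}$ in place of $X$. Each $M(Y,\bar u)$ is replaced by such a call, with $Y$ in all new positions.
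- For $j>0$, the formula $\vartheta_j$ binds $Y$ by a let to a copy of $X_{i_j}$. It then makes such a call, with $Y$ in all new positions.

Finally, for every description in $\pi$, add a disjunct $\bot\wedge(\text{call})$ to the body of its caller, with let-bound new arguments.

The resulting template is positive and has pattern exactly $\pi$. In case (b) it is plain and has FO(ID\*) bodies. The steps with $j>0$ only forward a relation along the cycle. Induction on the stages of the two least fixpoints therefore shows that $P_j(\bar X,\bar u,\bar e,e_j)$ holds iff $M(X_{i_j},\bar u)$ does. Both claims transfer to this template. ∎

## 7 Conclusion

On structures with at least two elements, a call pattern allows all its paradox-free templates to be eliminated exactly when it is weakly acyclic. When it is, elimination takes time polynomial in the formula and the library together. For the plain existential fragment with FO(ID\*) template bodies, a first order sentence and one monotone rule suffice.

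These bounds concern the size of specifications. The translations introduce predicates of polynomial arity, so they do not by themselves give small groundings. Finding translations of low arity for the libraries used in practice is a natural next step.

## References

Alviano, M., Ianni, G., Pacenza, F. and Zangari, J. 2023. Rethinking answer set programming templates. arXiv:2307.06382.

Avigad, J. 2003. Eliminating definitions and Skolem functions in first-order logic. *ACM Transactions on Computational Logic* 4(3).

Bogaerts, B., Vennekens, J. and Denecker, M. 2015. Grounded fixpoints. In *Proceedings of AAAI*.

Buss, S. R. and Johnson, A. S. 2010. The quantifier complexity of polynomial-size iterated definitions in first-order logic. *Mathematical Logic Quarterly* 56(6), 573–590.

Chandra, A. K., Kozen, D. C. and Stockmeyer, L. J. 1981. Alternation. *Journal of the ACM* 28(1).

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

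Dasseville, I., van der Hallen, M., Janssens, G. and Denecker, M. 2015. Semantics of templates in a compositional framework for building logics. arXiv:1507.06778.

Denecker, M., Marek, V. W. and Truszczyński, M. 2004. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192(1).

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *Proceedings of LPNMR*.

Fagin, R., Kolaitis, P. G., Miller, R. J. and Popa, L. 2005. Data exchange: semantics and query answering. *Theoretical Computer Science* 336(1).

Ferrante, J. and Rackoff, C. W. 1979. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718. Springer.

Ferrarotti, F., Tec, L. and Turull-Torres, J. M. 2016. On higher order query languages which on relational databases collapse to second order logic. arXiv:1612.03155.

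Ianni, G., Ielpa, G., Pietramala, A., Santoro, M. C. and Calimeri, F. 2004. Enhancing answer set programming with templates. In *Proceedings of NMR*.

Lutze, M., Schuster, P. and Brachthäuser, J. I. 2025. The simple essence of monomorphization. *Proceedings of the ACM on Programming Languages* 9 (OOPSLA).

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1).

Troumpoukis, A. and Charalambidis, A. 2018. Predicate specialization for definitional higher-order logic programs. arXiv:1808.04176.
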